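# Undecidability of facet theorems for cyclic group and knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facets of master cyclic group and knapsack polyhedra are often described by parametric families with a fixed number of linear pieces. We show that no algorithm decides whether all members of such a family are facets, even if all are subadditive and complementary and the break points are affine in the parameters. If the question is restricted to members of prime order, two parameters suffice. With one parameter, both questions are decidable. For the infinite group problem, no algorithm decides whether a family of continuous minimal functions with three fixed slopes is extreme for all real parameter values in its domain.

## 1. Introduction

### 1.1. Motivation

Take a tableau row $x_0+\sum_j a_jx_j=b$ of a pure integer program with rational data, and let $n$ be a common denominator. Ignoring the sign of $x_0$ and collecting variables by the residue of $na_j$ leads to

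$$\sum_{i=1}^{n-1} ix_i\equiv r \pmod n,\qquad x\ge 0\text{ and integer}. \tag{1.1}$$

Facets of the convex hull of its solutions give cutting planes for the program [9]. Replacing the congruence by an equation or an inequality gives the master knapsack problems.

Aráoz, Evans, Gomory and Johnson [2] related these polyhedra and set out to explain their facets by *seeds* and *mappings*. A typical seed is a formula with a few linear pieces and two or three parameters. It comes with a facet theorem, which states that every admissible choice of parameters gives a facet.

Such a theorem is proved in two steps. The first checks subadditivity and complementarity, and the second computes the rank of the tight relations. When the formula is linear in the index and the parameters, the first step is a sentence of Presburger arithmetic and can be done mechanically. For continuous piecewise linear functions with two slopes, the Two-Slope Theorem of Gomory and Johnson [10] makes the second step unnecessary. A general method for the second step would settle every proposed facet theorem of this form.

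We prove that there is no such method. Seeds are defined precisely in section 2.2.

1. For every integer polynomial $P$ there is a seed of subadditive, complementary inequalities, indexed by positive integer vectors $t$, whose member $t$ is a facet exactly when $P(t)\ne0$ (theorem 4.4). For the equality knapsack problem the members are step functions with coefficients in $\{3,\dots,9,12\}$. Tilting carries the result to the covering problem and to the cyclic group problems with $r=0$ and $r=n-1$.

2. For each of these four problems, it is undecidable whether a **two-parameter** seed gives a facet whenever $n$ is prime, even with a bounded number of pieces (corollary 5.4). For a **one-parameter** seed, the parameter values that give facets form a computable, eventually periodic set (theorem 5.5).

3. For the infinite group problem, it is undecidable whether a family of continuous minimal functions with **three slopes** is extreme throughout its real parameter domain (theorem 6.1). The slopes are fixed, the break points are affine in the parameters, and the domain is given by linear inequalities.

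These results concern the existence of a general criterion. The families are built for the proofs, and we make no claim about their strength as cutting planes.

### 1.2. Earlier work

Basu, Hildebrand and Köppe [3] gave an extremality test for a single piecewise linear function with rational break points. They also found functions whose extremality depends on rational independence of parameters. Their reduction of additive relations to translations and reflections underlies our appendix A. Köppe and Zhou [14] developed computer proofs of parametric extremality theorems using semialgebraic decompositions of the parameter space. Theorem 6.1 shows that no procedure for this task can be both correct and always terminating. Chen and Zhu [7] determined the complexity of recognizing a single facet of a 0-1 knapsack polytope, which is a decidable problem.

Hilbert's tenth problem has been applied to quadratically constrained integer programs [13] and to inequalities between graph densities [12]. There, multiplication is part of the input. In our seeds all data are linear, and multiplication arises from the rank condition.

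Storing many integers in one continued fraction is an idea used by Nguyen and Pak [16]. A contrast between one and two parameters is also known for counting in parametric Presburger arithmetic [6].

### 1.3. Structure of paper

Section 2 recalls the subadditive characterizations and defines seeds. Section 3 introduces linear systems that can evaluate polynomials, and section 4 turns them into knapsack and group inequalities. Section 5 reduces the number of parameters to two. Section 6 treats the infinite group problem. Appendix A proves the one-parameter theorem, and appendix B summarizes the results.

## 2. The master problems

### 2.1. Subadditive characterization of facets

All variables are non-negative integers. Problem $K_n$ has the constraint $\sum_{i=1}^n ix_i=n$, and $G_n$ has $\sum_{i=1}^n ix_i\ge n$. Problem $C_{n,r}$ is (1.1) with $x\neq0$. Write $\iota=(1,2,\dots,n)$.

**Theorem 2.1** ([9], [1]; see [2, theorems 2.1, 2.2, 4.1, 7.2]). *Apart from non-negativity constraints, the facets $\sum_i\pi_ix_i\ge\gamma$ of the convex hulls of these problems are the extreme rays of the following cones.*

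- *For $K_n$: $\gamma=\pi_n$, and $\pi_i+\pi_j\ge\pi_{i+j}$ for $i+j\le n$, with equality when $i+j=n$. Rays are taken modulo the lineality space, which is spanned by $\iota$.*
- *For $G_n$: the constraints for $K_n$, together with $0\le\pi_1\le\dots\le\pi_n$.*
- *For $C_{n,r}$, with indices in $\{1,\dots,n-1\}$: $\pi\ge0$; $\pi_i+\pi_j\ge\pi_k$ when $i+j\equiv k$; $\pi_i+\pi_j=\gamma$ when $i+j\equiv r$; and $\pi_r=\gamma$ if $r\ne0$.*

Below, a *facet* always means one of these extreme rays. We call an inequality *minimal* if it belongs to the cone. For minimal $\pi$, let $\Phi(\pi)$ be the space of vectors that satisfy with equality all constraints tight at $\pi$. Then $\pi$ is a facet exactly when $\dim\Phi(\pi)=2$ in the case of $K_n$, and $\dim\Phi(\pi)=1$ in the other cases.

### 2.2. Seeds

**Definition 2.2.** A *seed* with $k$ parameters, for one of the master problems, consists of:

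- a domain of vectors $t\in\mathbb Z^k$, given by finitely many rational linear inequalities;
- integer affine functions of $t$ giving $n$, giving $r$ if needed, and giving break points $0=b_0\le b_1\le\dots\le b_L$, where $b_L$ is the last index;
- polynomials $\alpha_j(t)$, $\beta_j(t)$ and $\gamma(t)$ with rational coefficients.

Member $t$ has right-hand side $\gamma$ and coefficients $\pi_i=\alpha_j+\beta_ji$ on the *piece* $b_{j-1}<i\le b_j$. The seed is *linear* if $\gamma$ and the $\alpha_j$ are affine and the $\beta_j$ are constant. It is a *step seed* if $\gamma$ and the $\alpha_j$ are constant and the $\beta_j$ are zero.

After scaling, the classes mic, 2slope, 3slope, 2lin and 3lin1slp of [2] are seeds in this sense. The last two are linear seeds with two parameters.

## 3. Interval systems

Section 3.1 defines the linear systems used in all our constructions. Section 3.2 evaluates polynomials with them. Section 3.3 provides positions that keep different relations apart.

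### 3.1. Definition

**Definition 3.1.** An *interval system* over $\mathbb Z$ or over $\mathbb R$ has a real unknown $F(v)$ for each integer, respectively real, $v\in[0,M]$, where $M>0$. It has finitely many *relations* $(I_1,I_2,I_3;\sigma)$. Here the $I_j\subseteq[0,M]$ are non-empty closed intervals, possibly points, and $0\le\sigma\le3M$. Such a relation requires

$$F(v_1)+F(v_2)+F(v_3)=0\quad\text{whenever } v_j\in I_j\text{ and }v_1+v_2+v_3=\sigma. \tag{3.1}$$

In a *parametric* system the number of relations is fixed, while $M$, the sums $\sigma$ and the end points are affine in the parameters. Their coefficients are integers over $\mathbb Z$ and rationals over $\mathbb R$. The *nullity* of a system over $\mathbb Z$ is the dimension of its solution space.

### 3.2. Multipliers

Until section 6 we work over $\mathbb Z$. We arrange the unknowns in consecutive arrays, and force $F(0)=0$ by the relation $(\{0\},\{0\},\{0\};0)$.

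For arrays $G,H$, an unknown $c$ and $\ell\ge1$, we can impose

$$G(s+u)=H(s'+u)+c\qquad(0\le u<\ell). \tag{3.2}$$

To do so, add an array $Y$ of length $\ell$ and the two relations

$$G(s+u)+Y(\ell-1-u)+F(0)=0,\qquad H(s'+u)+Y(\ell-1-u)+c=0.$$

They determine $Y$, and they are consistent exactly when (3.2) holds. With $\ell=1$, we can make any unknown equal to the sum of two others.

Let $\tau$ be an integer-valued function on some set of parameter values. A *multiplier* for $\tau$ is a parametric system with an input unknown $c$ and an output unknown $c'$ that has the following property. At each of these parameter values and for each real $c$, there is exactly one solution, and it has $c'=\tau c$.

**Lemma 3.2.** *Every parameter that is positive on the domain has a multiplier. Every integer polynomial in functions with multipliers has a multiplier.*

*Proof.* For a parameter $t$, impose $G(0)=0$ and $G(u+1)=G(u)+c$ for $0\le u<t$. The output is $G(t)$. The equation $c'=c$ handles the constant 1. For a sum or difference, give two multipliers the same input and add or subtract their outputs. For a product, use the output of one as the input of the other. □

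Adding the equation $c'=0$ to a multiplier gives the *test system* for $\tau$. Its nullity is 1 where $\tau=0$ and 0 where $\tau\ne0$.

### 3.3. Labels

For a system with $E\ge1$ relations, let $p_0$ and $p_{g1},p_{g2}$ $(1\le g\le E)$ be the powers $7^0,\dots,7^{2E}$ in a fixed order. Put

$$p_{g3}=-p_{g1}-p_{g2},\qquad q_{gj}=-p_0-p_{gj}\quad(j=1,2,3).$$

**Lemma 3.3.** *These $6E+1$ labels are distinct and have absolute value at most $3\cdot7^{2E}$. Allowing repetitions, the only triples of labels with sum zero are $\{p_{g1},p_{g2},p_{g3}\}$ and $\{p_0,p_{gj},q_{gj}\}$.*

*Proof.* A combination of distinct powers of 7 with coefficients in $\{-3,\dots,3\}$ vanishes only if it is trivial. We may therefore treat the powers as independent symbols, and the labels are distinct.

A triple with sum zero contains $p_0$ as often as it contains a label $q_{gj}$. If each occurs once, the third label is $p_{gj}$. If neither occurs, then for each $g$ the labels $p_{g1},p_{g2},p_{g3}$ occur equally often. □

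## 4. Facets from interval systems

Section 4.1 gives a knapsack inequality with a window of freely chosen coefficients. Section 4.2 places an interval system in that window, and section 4.3 tilts the result.

### 4.1. A knapsack inequality with a window

Let $n\ge200$ and $m$ be integers with $n/4\le m\le0.3n$. Put $J=\{1,\dots,m\}\setminus\{2\}$. Let $X$ be a set of integers in $[0.32n,0.34n]$ with weights $w:X\to\{3,4,5\}$. A *triple* means three positive indices, not necessarily distinct, with sum $n$. For $1\le i\le n/2$ define

$$\rho_i=\begin{cases}3& i\in J,\\ w(i)& i\in X,\\ 6&\text{otherwise,}\end{cases}\qquad\quad \rho_{n-i}=12-\rho_i,\qquad \rho_n=12. \tag{4.1}$$

Let $\Psi$ be the space of functions $\psi$ on $X$ that vanish at points of weight 3 and sum to zero on every triple in $X$. Extend them by $\psi_{n-i}=-\psi_i$ for $i\in X$, and by zero elsewhere.

**Lemma 4.1.** *If every triple in $X$ has total weight 12, then $\rho$ is minimal for $K_n$, and*

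$$\Phi(\rho)=\operatorname{span}(\rho,\iota)\oplus\Psi.$$

*Proof.* Complementarity holds by construction. Subadditivity then says that $\rho$ sums to at least 12 on every triple. This holds if one of the three values is at least 6, with equality exactly for the values $3,3,6$. Otherwise the triple lies in $J\cup X$. Since $0.3n+2(0.34n)<n$, it lies in $X$, and its sum is 12. Thus $\rho$ is minimal and $\Psi\subseteq\Phi(\rho)$.

Now let $\varphi\in\Phi(\rho)$. We have $\varphi_i+\varphi_j=\varphi_{i+j}$ whenever $i,j\in J$ and $i+j\in(m,2m]\setminus X$. Taking $j=m+1-i$ gives

$$\varphi_{i+1}-\varphi_i=\varphi_{m+2}-\varphi_{m+1}\qquad(3\le i\le m-2).$$

Also $\varphi_m+\varphi_3=\varphi_{m-1}+\varphi_4$ and $\varphi_1+\varphi_m=\varphi_3+\varphi_{m-2}$. Hence $\varphi$ is affine on $J$. After subtracting a unique combination of $\rho$ and $\iota$, we may assume that it vanishes on $J$.

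Then $\varphi_2=2\varphi_1=0$, and $\varphi$ vanishes on $(m,2m]\setminus X$. This set contains $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, so $\varphi_n=0$. By complementarity, $\varphi$ vanishes outside $X\cup(n-X)$.

If $i\in X$ has weight 3, then $n-i-m\in[0.36n,0.43n]$. The triple $(i,m,n-i-m)$ is therefore tight, which gives $\varphi_i=0$. The tight triples in $X$ now show that $\varphi\in\Psi$. □

### 4.2. Filling the window

**Theorem 4.2 (embed).** *Consider an interval system over $\mathbb Z$ with $E\ge1$ relations and nullity $\nu$. Let $n,m,h$ be integers with*

$$n\ge7^{2E+5}M,\qquad n/4\le m\le0.3n,\qquad |n-3h|\le M.$$

*There is a minimal inequality of the form (4.1) with $\dim\Psi=\nu$ and $\dim\Phi(\rho)=2+\nu$. It is constant on $24E+12$ pieces. Their sequence of values depends only on $E$, and their end points are integer affine functions of $n,m,h$ and the data of the system.*

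*Proof.* Put $\delta=n-3h$ and $z(\lambda)=h+14M\lambda$. For the $g$-th relation $(I_1,I_2,I_3;\sigma)$, put $o_1=o_2=0$ and $o_3=\delta-\sigma$. Let $X$ consist of the following blocks, where the last two rows are repeated for every $g$ and $j$.

| Block | Elements | Weight |
|---|---|---|
| main | $z(p_0)-v$, for $0\le v\le M$ | 5 |
| copy $(g,j)$ | $z(p_{gj})+o_j+v$, for $v\in I_j$ | 4 |
| link $(g,j)$ | $z(q_{gj})+\delta-o_j$ | 3 |

Each element is within $4M$ of the point $z(\lambda)$ of its block. So the blocks are disjoint and appear in the order of their labels. They lie within $7^{2E+2}M\le n/150$ of $n/3$, hence in the window. The statements about pieces follow.

If three labels have non-zero sum, elements of their blocks have a sum that differs from $n$ by at least $14M-12M-|\delta|>0$. By lemma 3.3, the triples in $X$ are therefore of two kinds:

- element $v$ of the main block, element $v$ of copy $(g,j)$, and link $(g,j)$;
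- elements $v_1,v_2,v_3$ of the three copies for relation $g$, with $v_1+v_2+v_3=\sigma$.

Both kinds have weight 12, so lemma 4.1 applies.

For $\psi\in\Psi$, put $F(v)=-\psi(z(p_0)-v)$. Triples of the first kind say that $\psi$ equals $F(v)$ at element $v$ of every copy. Those of the second kind then say exactly (3.1). Thus $\Psi$ is isomorphic to the solution space of the system. □

### 4.3. Tilting

Tilting takes knapsack facets to group and covering facets [2, sections 5 and 7.3]. For our inequalities it also takes non-facets to non-facets.

**Theorem 4.3 (tilt).** *With $\rho$ as in theorem 4.2, each of the following is minimal and has $\dim\Phi(\pi)=1+\nu$. In each case the right-hand side is $\pi_n$.*

1. $\pi=(n+1)\rho-3\iota$ *for* $C_{n+1,n}$.
2. $\pi=n\rho-3\iota$ *for* $C_{n,0}$.
3. $\pi=\rho+3\iota$ *for* $G_n$.

*Proof.* All entries are positive. The constraints of $K_n$ hold for $\pi$, and the same ones are tight as for $\rho$. We examine the additional constraints.

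In cases 1 and 2, let $n'$ be the order of the group. If $i+j=k+n'$, then

$$\pi_i+\pi_j-\pi_k=n'(\rho_i+\rho_j+\rho_{n-k}-15).$$

The indices $i,j,n-k$ have sum at least $2n$, so two of them are at least $n/2$. The slack is therefore non-negative, and it is zero exactly for the values $6,6,3$. These values occur for $i=j=n-2$, when $n-k$ is 5 or 4.

In case 3, monotonicity says $\rho_i-\rho_{i+1}\le3$. This holds, with equality only for consecutive values $6,3$ or $9,6$. Equality occurs at $i=2$.

In every case there is a new tight constraint, and all such constraints involve only indices with $\rho_i\in\{3,6,9\}$. The corresponding equations are satisfied by $\pi$ and by $\Psi$, and violated by $\iota$. Hence $\Phi(\pi)=\operatorname{span}(\pi)\oplus\Psi$. □

We refer to $K_n$, $G_n$, $C_{n,0}$ and $C_{n,n-1}$ as *the four problems*. For the last one, theorem 4.2 is applied with $n-1$ in place of $n$.

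**Theorem 4.4 (poly).** *Given $P\in\mathbb Z[t_1,\dots,t_k]$ and one of the four problems, one can construct a linear seed on the domain $t_1,\dots,t_k\ge1$ with only minimal members, such that member $t$ is a facet exactly when $P(t)\ne0$. For $K_n$ it is a step seed with coefficients in $\{3,\dots,9,12\}$.*

*Proof.* Take the test system for $P$ from lemma 3.2. Choose a multiple $\Lambda$ of 12 that exceeds $7^{2E+5}$. Put $n=\Lambda M$, $m=n/4$ and $h=n/3$, and apply theorems 4.2 and 4.3. □

*Example 4.5.* For $P=t_1^2-61t_2^2-1$, every member with $t_1<1766319049$ is a facet. Member $(1766319049,\,226153980)$ is not, and neither are infinitely many later ones.

## 5. Seeds with two parameters

We now extract arbitrarily many integers from one coprime pair. Section 5.1 gives multipliers for certain sums along a word determined by the pair. Section 5.2 shows that several such sums can be prescribed independently.

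### 5.1. Sums along a word

For coprime $0\le a\le d$, let $W(a,d)$ be the word of length $d$ whose $i$-th letter is $\mathsf B$ if $\lfloor ia/d\rfloor>\lfloor(i-1)a/d\rfloor$, and $\mathsf A$ otherwise. It contains $a$ letters $\mathsf B$. These are the Christoffel words, and they have the classical property [5]

$$W(a+a',d+d')=W(a,d)\,W(a',d')\quad\text{if }a'd-ad'=1. \tag{5.1}$$

Indeed, the triangle with vertices $(0,0)$, $(d,a)$ and $(d+d',a+a')$ contains no other lattice point. So the heights of its upper and lower boundaries have the same integer part at each integer abscissa.

Call the two words on the right of (5.1) an *adjacent pair*. If $(U,V)$ is adjacent, so are $(U,UV)$ and $(UV,V)$.

Fix integers $N\ge1$ and $j$, and a function $\omega:\mathbb Z/N\mathbb Z\to\mathbb Z$. Read $W(a,d)$ starting in state $q=0$. On $\mathsf A$, move to state $q-j$. On $\mathsf B$, collect $\omega(q)$ and move to state $q+1$. Let $S(a,d)$ be the total collected.

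**Lemma 5.1.** *There is a parametric system on the domain $0<a<d$ that is a multiplier for $S$ on coprime pairs. On all other pairs it has a non-zero solution with input and output zero.*

*Proof.* Use lemma 3.2 to form the unknowns $\omega(q)c$. For each state $q$ take an array $G_q(0),\dots,G_q(d)$, and impose

$$\begin{aligned}
G_q(u)&=G_{q-j}(u+a) && (0\le u<d-a),\\
G_q(d-a)&=\omega(q)c,\\
G_q(u)&=G_{q+1}(u+a-d)+\omega(q)c && (d-a<u\le d).
\end{aligned}$$

The output is $G_0(0)$.

If $\gcd(a,d)=1$, repeated addition of $a$ modulo $d$ leads from every position to $d-a$. The equations are then a terminating recursion and have a unique solution. From position 0 the recursion reads exactly $W(a,d)$, so the output is $S(a,d)c$.

Otherwise take $c=0$. Put $G_q(u)=0$ if $\gcd(a,d)$ divides $u$, and $G_q(u)=1$ if it does not. □

### 5.2. Prescribing the sums

The proof below represents words by affine maps of the plane. This is a special case of the classical Magnus representation of a free group.

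**Lemma 5.2.** *For every $k\ge1$ one can construct an integer $\beta\ge1$ and integer-valued functions $\tau_1,\dots,\tau_k$ on coprime pairs $0<a<d$, each with a multiplier, such that the following holds. For all integers $t_1,\dots,t_k\ge0$ and every positive multiple $\Lambda$ of $k+3$, there are infinitely many coprime pairs with*

$$\tau_j(a,d)=\beta t_j\quad(1\le j\le k)\qquad\text{and}\qquad \Lambda d+a\text{ prime}.$$

*Proof.* Put $N=k+3$ and $\zeta=\exp(2\pi\sqrt{-1}/N)$. Let $t_{k+1}\ge0$ be a further integer. Starting from $(U_1,V_1)=(\mathsf{AB},\mathsf B)$, define

$$V_{i+1}=U_i^{Nt_i}V_i,\qquad U_{i+1}=U_iV_{i+1}\qquad(1\le i\le k+1).$$

All pairs $(U_i,V_i)$ are adjacent. Hence $U_{k+2}=W(a,d)$ for a coprime pair $0<a<d$. Modulo $N$, the numbers of letters $\mathsf A$ and $\mathsf B$ are $(1,i)$ in $U_i$ and $(0,1)$ in $V_i$.

Fix $j\le k$. Define maps of $\mathbb C$ by

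$$f_{\mathsf A}(z)=\zeta^{-j}z,\qquad f_{\mathsf B}(z)=\zeta z+1,\qquad f_{UV}=f_U\circ f_V.$$

For any word $W$, the number $f_W(0)$ is the sum of $\zeta^q$ over its letters $\mathsf B$, where $q$ is the state in which that letter is read.

The linear part of $f_{U_i}$ is $\zeta^{i-j}$. For $i\ne j$, this map is a rotation about a point, and its $N$-th power is the identity. So $f_{V_{i+1}}=f_{V_i}$ for $i\ne j$. It follows that $f_{V_j}=f_{\mathsf B}$, and that $f_{U_j}=f_{\mathsf A}\circ f_{\mathsf B}^{\,j}$ is translation by

$$\theta_j=\zeta^{-j}(1+\zeta+\dots+\zeta^{j-1}).$$

Consequently $f_{V_i}(z)=\zeta z+1+Nt_j\theta_j$ for all $i>j$. Since $U_{k+2}=U_jV_{j+1}\cdots V_{k+2}$,

$$f_{U_{k+2}}(0)=\theta_j+(1+Nt_j\theta_j)(1+\zeta+\dots+\zeta^{k+1-j})=A_j+B_jt_j. \tag{5.2}$$

Here $A_j,B_j\in\mathbb Z[\zeta]$ do not depend on any $t_i$. Both geometric sums have between 1 and $N-1$ terms, so $B_j\neq0$.

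Choose an additive map $\chi_j:\mathbb Z[\zeta]\to\mathbb Z$ with $\beta_j=\chi_j(B_j)>0$. Let $S_j$ be the sum of section 5.1 for $\omega(q)=\chi_j(\zeta^q)$. Put

$$\beta=\beta_1\cdots\beta_k,\qquad \tau_j=\frac{\beta}{\beta_j}\bigl(S_j-\chi_j(A_j)\bigr).$$

These functions have multipliers by lemmas 3.2 and 5.1. By (5.2), our pair has $\tau_j=\beta t_j$ for every choice of $t_{k+1}$.

Finally, let $\mu(W)$ be $\Lambda$ times the length of $W$ plus its number of letters $\mathsf B$. With $U=U_{k+1}$ and $V=V_{k+1}$,

$$\Lambda d+a=N\mu(U)\,t_{k+1}+\mu(U)+\mu(V).$$

Adjacency gives $|U|\mu(V)-|V|\mu(U)=1$. Also $\mu(U)+\mu(V)\equiv k+2\equiv-1\pmod N$. The first term and the difference of this progression are therefore coprime. By Dirichlet's theorem it contains infinitely many primes. □

### 5.3. The two-parameter theorem

**Theorem 5.3 (2par).** *Let $P(e,y)$ be an integer polynomial. Let $R$ be the set of positive integers $e$ for which $P(e,y)=0$ has a solution $y$ in positive integers. For each of the four problems, one can construct an integer $\Lambda$ and a linear seed in $(n,d,e)$, with domain*

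$$1\le e\le d,\qquad \Lambda d<n<(\Lambda+1)d,$$

*such that all members are minimal and:*

1. *if $e\notin R$, member $(n,d,e)$ is a facet exactly when $\gcd(n,d)=1$;*
2. *if $e\in R$, infinitely many members $(n,d,e)$ with $n$ prime are not facets.*

*For $K_n$ it is a step seed with coefficients in $\{3,\dots,9,12\}$.*

*Proof.* Replace each variable in $y$ by one plus a sum of four squares, and keep the name $P$. Let $l\ge1$ be the new number of variables other than $e$. Now $e\in R$ is equivalent both to solvability in integers and to solvability in non-negative integers.

Apply lemma 5.2 with $k=2l$. Choose $s$ with $2^s>\beta$, and put

$$Q(e,y,y')=P(e,y)^2+\sum_{i=1}^l(y_i'-y_i^s)^2.$$

If $e\in R$, then $Q$ has a zero in non-negative integers. Conversely, suppose $Q$ has a zero with $(y,y')\in\beta^{-1}\mathbb Z^k$. The denominator of $y_i^s$ then divides $\beta$, so each $y_i$ is an integer and $e\in R$.

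The function $\beta^{\deg Q}Q(e,\tau_1/\beta,\dots,\tau_k/\beta)$ is an integer polynomial in $e$ and the $\tau_j$. Take its test system, with parameters $0<a<d$ and $1\le e\le d$. For coprime $a,d$, its nullity is positive exactly when this function vanishes. For other pairs its nullity is always positive: use the special solution of lemma 5.1 in one multiplier and zero elsewhere.

The system has a fixed number $E$ of relations, and $d\le M\le Cd$ for a constant $C$. Choose a multiple $\Lambda$ of $12(k+3)$ with $\Lambda\ge7^{2E+5}C$. Substitute

$$a=n-\Lambda d,\qquad h=\Lambda d/3,\qquad m=(\Lambda/4+1)d.$$

The hypotheses of theorem 4.2 hold for both $n$ and $n-1$, and $\gcd(a,d)=\gcd(n,d)$. Theorems 4.2 and 4.3 give the seed and statement 1. For statement 2, apply lemma 5.2 to a non-negative integer zero of $Q$. All but finitely many of the resulting pairs have $d\ge e$. □

**Corollary 5.4.** *There is a constant $L$ such that, for each of the four problems, the following questions are undecidable for linear seeds with at most $L$ pieces and only minimal members. For $K_n$, step seeds suffice.*

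1. *Is every member a facet?*
2. *Given a seed with two parameters, is every member with $n$ prime a facet?*

*Proof.* By the theorem of Davis, Putnam, Robinson and Matiyasevich [15, 8], every recursively enumerable set of positive integers has the form $R$ above. Fix $P$ for an undecidable such set. Apply theorems 4.4 and 5.3 to $P$, and then fix the value of $e$. The number of pieces does not depend on $e$. Each answer is yes exactly when $e\notin R$. For question 2, note that a prime $n$ is coprime to $d<n$. □

Any single member can be tested by linear algebra. Hence no computable function of a seed's description bounds the order of the first counterexample to a false facet theorem.

The Riemann hypothesis is equivalent to the unsolvability of a particular Diophantine equation [8]. By theorem 5.3, it is therefore equivalent to a positive answer to question 2 for a particular step seed.

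The number two in question 2 is best possible.

**Theorem 5.5 (1par).** *For a one-parameter seed for $K_n$, $G_n$ or $C_{n,r}$, the parameter values that give facets form a finite union of single values and arithmetic progressions. This union can be computed from the seed.*

The proof is in appendix A. Together with Dirichlet's theorem, it decides both questions for one parameter.

## 6. The infinite group problem

Fix $0<f<1$. A function $\pi:\mathbb R\to\mathbb R_+$ of period 1 is *minimal* if it is subadditive, $\pi(0)=0$, and $\pi(x)+\pi(f-x)=1$ for all $x$. It is *extreme* if it is not the midpoint of two different minimal functions [10].

The Two-Slope Theorem states that every continuous piecewise linear minimal function with two slopes is extreme [10, 11]. For a semialgebraic family with a fixed number of pieces, minimality of all members is a first-order statement about real numbers. Tarski's algorithm therefore decides extremality for continuous two-slope families. One more slope makes the question undecidable.

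**Theorem 6.1 (three slopes).** *Given $P\in\mathbb Z[y_1,\dots,y_k]$, one can construct rationals $f$ and $S>0$ and a family of continuous piecewise linear minimal functions, indexed by the real parameters*

$$0<\varepsilon\le a_j\le1\qquad(1\le j\le k),$$

*with the following properties.*

1. *The pieces, some possibly of length zero, have slopes $S$, $0$, $-S$ in a fixed order. The break points are rational affine functions of $(\varepsilon,a)$.*
2. *Member $(\varepsilon,a)$ fails to be extreme exactly when $a/\varepsilon$ is an integer vector and $P(a/\varepsilon)=0$.*

*Consequently it is undecidable whether all members of such a family are extreme.*

Every positive integer vector occurs as $a/\varepsilon$, so the last sentence follows from [15]. The rest follows from lemmas 6.2 and 6.3.

We use the Interval Lemma [11, 4]. It states that if $\varphi$ is bounded and $\varphi(x)+\varphi(y)=\varphi(x+y)$ on a product $U\times V$ of non-degenerate closed intervals, then $\varphi$ is affine, with one common slope, on each of $U$, $V$ and $U+V$.

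### 6.1. A real system that detects integers

**Lemma 6.2.** *On the domain of theorem 6.1 there is a parametric interval system over $\mathbb R$ that has a non-zero bounded solution exactly when $a/\varepsilon$ is an integer zero of $P$. All its bounded solutions are continuous and piecewise linear, and satisfy $F(0)=F(M)=0$.*

*Proof.* We divide $[0,M]$ into consecutive intervals and use local coordinates in each.

A *wave* is an interval $[0,4\ell]$ with the equation $F(0)=0$ and the relations

$$([0,\ell],[0,\ell],[3\ell,4\ell];4\ell),\qquad([\ell,3\ell],[\ell,3\ell],[\ell,3\ell];6\ell).$$

The first gives $F(4\ell-x)=-F(x)$ for $x\in[0,\ell]$, and then additivity on $[0,\ell]$. The second makes $F(2\ell+x)$ odd and additive on $[-\ell,\ell]$. By the Interval Lemma, the bounded solutions are exactly the linear interpolations of values $0,h,0,-h,0$ at the multiples of $\ell$. Call $h$ the *height*.

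Relations on single points can make a height zero, equal to another height, or equal to the sum or difference of two others. To multiply a height $h$ by $a_j/\varepsilon$, take a new wave with $\ell=a_j$ and require its value at $\varepsilon$ to be $h$. Start with a wave of height $c$, form in this way a wave of height $P(a/\varepsilon)c$, and require that height to vanish. Waves whose size has not been specified have $\ell=1$.

For each $j$, add an interval $[0,a_j+\varepsilon]$ whose initial part $[0,\varepsilon]$ is a wave of height $c$. Impose

$$F(x)+F(a_j-x)=0\ \text{ on }[0,a_j],\qquad F(x)+F(a_j+\varepsilon-x)=0\ \text{ on }[0,a_j+\varepsilon].$$

These give $F(x+\varepsilon)=F(x)$ on $[0,a_j]$. So on this interval $F$ agrees with the periodic extension of the wave, which is an odd function. Since $a_j\ge\varepsilon$, the two relations hold exactly when $a_j$ is a period of that extension. This means $c=0$ or $a_j/\varepsilon\in\mathbb Z$.

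Thus $c$ determines every bounded solution, and $c\neq0$ is possible exactly under the stated condition. □

### 6.2. Functions with three slopes

**Lemma 6.3.** *Consider a parametric interval system over $\mathbb R$ with $E\ge1$ relations and with $M$ bounded on its domain. There is a family of continuous minimal functions with property 1 of theorem 6.1 such that a member is:*

- *extreme, if the system has no non-zero bounded solution;*
- *not extreme, if the system has a non-zero continuous piecewise linear solution with $F(0)=F(M)=0$.*

*Proof.* Put $n=7^{2E+5}$ and $m=0.3n$. We work with period $n+12$, right-hand side $n$ and $\pi(n)=12$. Rescaling both axes gives the usual normalization.

*Construction.* Multiply the data of the system by a rational constant so that $M\le\eta=2^{-6E-3}$. Give each pair $(g,j)$ two shifts $\kappa^-_{gj}$ and $\kappa^+_{gj}$, using each of the numbers $4\eta\cdot2^i$ $(0\le i<6E)$ once. Put $z(\lambda)=n/3+10\lambda$.

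For relation $g$, put $o_1=o_2=0$ and $o_3=-\sigma$, and write $I_j=[v_j^-,v_j^+]$. Let $X$ be the union of the following *clusters*:

- the main cluster $z(p_0)-[0,M]$;
- the copies $z(p_{gj})+o_j+\Bigl(([0,v_j^-]-\kappa^-_{gj})\cup I_j\cup([v_j^+,M]+\kappa^+_{gj})\Bigr)$;
- the links $z(q_{gj})-o_j+\{\kappa^-_{gj},0,-\kappa^+_{gj}\}$.

Each cluster lies within 1 of its point $z(\lambda)$. A non-empty signed sum of distinct shifts has absolute value at least $4\eta>3M$. Together with lemma 3.3, this shows that the triples in $X$ with sum $n$ are of two kinds:

- element $v$ of the main cluster, element $v$ of one part of a copy, and the link point that cancels the shift of that part;
- elements $v_j\in I_j$ of the middle parts of the three copies for one relation, with $v_1+v_2+v_3=\sigma$.

Define $\pi(x)=-x$ on $[-12,0]$. For $0\le x\le n/2$, define

$$\pi(x)=\min\{6,\ x,\ 3+\operatorname{dist}(x,[0,m]),\ 4+\operatorname{dist}(x,X)\},\qquad \pi(n-x)=12-\pi(x).$$

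The periodic extension is continuous, has slopes $1,0,-1$, and satisfies $\pi(x)+\pi(n-x)=12$ everywhere. Its break points are affine in the parameters and keep their order.

Each cluster produces a separate *dip* below the level 6, contained in $(0.32n,0.34n)$. On the convex hull of a cluster, $4\le\pi\le5$.

*Minimality.* Write $\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y)$. This equals $\pi(x)+\pi(y)+\pi(x')-12$, where $x+y+x'\equiv n$. Up to permuting the three points, there are three cases.

(a) The point $x$ lies in $[-12,3]$. Then $\pi(x)=|x|$, and $\Delta\pi\ge0$ because $\pi$ is 1-Lipschitz. Equality implies that $\pi$ has no flat part between $y$ and $x+y$.

(b) All three points lie in $[3,n]$, and one has value at least 6. Then $\Delta\pi\ge0$, with equality only for the values $3,3,6$.

(c) All three lie in $[3,n]$ and have values below 6. Each is then in $[3,m+3)$ or in a dip. Their sum must equal $n$, so all are in dips. Hence $\Delta\pi\ge0$, with equality exactly when all lie in $X$.

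*From a perturbation to a solution.* Suppose $\pi\pm\varphi$ are minimal. Then $\varphi$ is bounded, $\varphi(n-x)=-\varphi(x)$, $\varphi(0)=0$, and $\Delta\varphi=0$ wherever $\Delta\pi=0$.

By the Interval Lemma, $\varphi$ is linear on $[0,3]$, say with slope $s_+$, and linear on $[-12,0]$. The latter slope is zero because $\varphi(-12)=\varphi(n)=0$. The tight relations in (a) now show that $\varphi$ has slope $s_+$ on every rising piece of $\pi$ and is constant on every falling piece.

Apply the Interval Lemma with $U=V=[0.17n,m]$. It shows that $\varphi$ is affine with one slope $s$ on $U$ and on $[0.34n,2m]$. We also have the tight relations

$$\varphi(x)=\varphi(m+3)-\varphi(m+3-x)\ \text{ on }[3,0.13n],\qquad \varphi(x)=\varphi(x+m)-\varphi(m)\ \text{ on }[0.04n,m].$$

Hence $\varphi(x)=b+sx$ on $[3,m]$ for some $b$. At every $x\in[m+3,2m]$ with $\pi(x)=6$, it follows that $\varphi(x)=2\varphi(x/2)=2b+sx$.

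The dip of a link rises over half its length and falls over the other half. Comparing its ends gives $s_+=2s$. At $x=3$ we get $b+3s=3s_+$, so $b=3s$. At $x=n/2$ we get $2b+sn/2=0$. Thus $b=s=s_+=0$.

So $\varphi$ is constant on every sloped piece, and it vanishes outside the dips and their mirror images. In particular it vanishes on the links.

Put $F(v)=-\varphi(z(p_0)-v)$. Triples of the first kind show that $\varphi$ equals $F(v)$ at element $v$ of each part of each copy. Those of the second kind show that $F$ solves the system. If $F=0$, then $\varphi=0$. This proves the first assertion.

*From a solution to a perturbation.* Let $F$ be as in the second assertion. Define $\varphi$ on the main cluster and the copies by the formulas just obtained. Extend it by constants across the gaps inside each copy, and by zero on the rest of $[-12,n/2]$. Complete the definition by $\varphi(n-x)=-\varphi(x)$ and periodicity.

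Facing ends within a copy carry the same value of $F$, and outer ends carry $F(0)=F(M)=0$. Hence $\varphi$ is continuous, piecewise linear and non-zero.

It satisfies every tight relation:

- in case (a), because it vanishes on $[-12,3]$ and is constant on sloped pieces;
- in case (b), because it vanishes where $\pi\in\{3,6\}$;
- in case (c), by the list of triples.

Both $\Delta\pi$ and $\Delta\varphi$ are affine on the cells of one finite polygonal subdivision of a period square. Checking its vertices shows that $\pi\pm\theta\varphi$ are subadditive for small $\theta>0$. They are also non-negative and satisfy the symmetry condition. So they are minimal, and $\pi$ is not extreme. □

## A. Proof of the 1par theorem

Individual members can be tested directly, and replacing $t$ by $-t$ handles a domain unbounded below. It suffices to treat *large* $t$, meaning $t$ beyond a computable bound. Any given polynomial in $t$ has constant sign for large $t$.

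### A.1. The tight constraints

For $C_{n,0}$, write $\pi_n=\gamma$. In every case, subdivide so that the index carrying the right-hand side is a piece by itself.

Take three pieces, regarded as real intervals with integer end points. Consider the polygon of all $(i,j)$ for which $i$, $j$ and $k=i+j$ lie in these pieces. For group problems, also consider $k=i+j-n$.

Each polygon has integer vertices and sides on lines where $i$, $j$ or $i+j$ is constant. For large $t$ its vertices are affine in $t$. The slack $\pi_i+\pi_j-\pi_k$ is affine on the polygon, and its value at each vertex is a polynomial in $t$.

Subadditivity and complementarity can thus be checked at finitely many vertices. The other constraints can be checked from the end points and slopes of the pieces. So either all large members are minimal or none is, and we can decide which. Assume that all are. The zero set of the slack in each polygon is then a face, spanned by the same vertices for all large $t$.

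### A.2. Reduction to pairings

For a vector $\varphi$, put $\varphi_0=0$ and $\delta_u=\varphi_{u+1}-\varphi_u$. We claim that $\Phi(\pi)$ is defined by a fixed finite list of conditions of two types, with all data affine in $t$:

- *pairings*, which require $\delta_u=\delta_{s+u}$, or $\delta_u=\delta_{s-u}$, for all $u$ in an interval;
- *point equations*, which are linear equations with constant coefficients among at most three entries $\varphi_p$.

A tight vertex gives a point equation. A tight segment gives the equation at one end, together with the differences of consecutive equations. These differences form a pairing.

A two-dimensional tight face is a union of unit lattice triangles, connected through common sides. Each triangle projects to a unit interval in each of the coordinates $i,j,k$. The differences of its three equations say that the three corresponding values of $\delta$ are equal. Triangles with a common side share two of these values. The equations of the face are therefore equivalent to one point equation, together with the condition that $\delta$ has one common value on the three projections. Pairings express that condition.

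Tight non-negativity and monotonicity constraints occur on a whole piece or at its ends. They also give pairings and point equations. This proves the claim.

### A.3. Periodicity

Join two indices when a pairing equates their values of $\delta$. Define the *level* $\ell$ of an index $u$ as its distance to $t\mathbb Z$. If $0<\ell<t/2$, then $u=jt\pm\ell$ in a unique way, and we call $(j,\pm)$ the *type* of $u$.

All end points and shifts have the form $at+b$ with fixed integers $a,b$. Outside bounded ranges of levels near $0$ and $t/2$, membership in any of our intervals therefore depends only on the type. There a pairing changes the type in a fixed way and changes the level by a constant depending on the type. So in these middle levels our graph agrees with a computable graph $\Gamma$ on $\mathcal V\times\mathbb Z$, where $\mathcal V$ is a finite set of types. This graph is invariant under translation of levels.

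*Case 1: $\Gamma$ has a finite component.* Its translates show that the number of components of our graph grows at least linearly in $t$. The number of point equations is fixed. Hence $\dim\Phi(\pi)>2$ for large $t$, and no large member is a facet.

*Case 2: every component of $\Gamma$ is infinite.* Each component contains two vertices of the same type, so it is invariant under a non-zero translation. Hence there is $Q\ge1$ such that, for every type $v$, a finite path joins $(v,0)$ to $(v,Q)$.

Searching simultaneously for a finite component and for such paths decides which case holds.

In case 2, translates of the paths force $\delta$ to have period $Q$ in the level, for each type, outside bounded ranges near $0$ and $t/2$. Fix the class of $t$ modulo $2Q$. The remaining unknowns are:

- one for each type and each residue of the level modulo $Q$;
- one for each index at bounded offset from a point $jt$ or $jt+\lfloor t/2\rfloor$.

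For large $t$ in the class, this list does not depend on $t$, and neither do the equalities that the pairings impose on it. Since $\varphi_p=\sum_{u<p}\delta_u$, the point equations have coefficients affine in $t$.

Thus $\Phi(\pi)$ is isomorphic to the kernel of a matrix of fixed size with entries affine in $t$. Its rank is constant beyond the real roots of its minors that are not identically zero. So in each class modulo $2Q$, either all large members are facets or none is, and we can compute which. □

## B. Summary of results

**Table B.1.** Decision problems for parametric families.

| Family | Question | Answer | Reference |
|---|---|---|---|
| Linear seeds | All members minimal? | Decidable | Presburger arithmetic |
| Seeds with one parameter | All members, or all with $n$ prime, facets? | Decidable | Theorem 5.5 |
| Linear seeds with two parameters | All members with $n$ prime facets? | Undecidable | Corollary 5.4 |
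| Linear seeds | All members facets? | Undecidable | Corollary 5.4 |
| Continuous semialgebraic families with two slopes | All members extreme? | Decidable | [10] and Tarski's algorithm |
| Continuous families with three fixed slopes | All members extreme? | Undecidable | Theorem 6.1 |

We do not know whether two parameters suffice for undecidability when no primality or coprimality condition is imposed.

## References

1. Aráoz, J.: Polyhedral Neopolarities. PhD thesis, University of Waterloo, 1974
2. Aráoz, J., Evans, L., Gomory, R.E., Johnson, E.L.: Cyclic group and knapsack facets. Mathematical Programming **96**, 377–408 (2003)
3. Basu, A., Hildebrand, R., Köppe, M.: Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case. Mathematics of Operations Research **40**, 105–129 (2015)
4. Basu, A., Hildebrand, R., Köppe, M.: Light on the infinite group relaxation. arXiv:1410.8584
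5. Berstel, J., Lauve, A., Reutenauer, C., Saliola, F.: Combinatorics on Words: Christoffel Words and Repetitions in Words. CRM Monograph Series 27, American Mathematical Society, 2009
6. Bogart, T., Goodrick, J., Nguyen, D., Woods, K.: Parametric Presburger arithmetic: complexity of counting and quantifier elimination. Mathematical Logic Quarterly **65** (2019)
7. Chen, R., Zhu, H.: The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311
8. Davis, M., Matiyasevich, Y., Robinson, J.: Hilbert's tenth problem. Diophantine equations: positive aspects of a negative solution. Proceedings of Symposia in Pure Mathematics **28**, 323–378 (1976)
9. Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra and its Applications **2**, 451–558 (1969)
10. Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Mathematical Programming **3**, 23–85 and 359–389 (1972)
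11. Gomory, R.E., Johnson, E.L.: T-space and cutting planes. Mathematical Programming **96**, 341–375 (2003)
12. Hatami, H., Norine, S.: Undecidability of linear inequalities in graph homomorphism densities. Journal of the American Mathematical Society **24**, 547–565 (2011)
13. Jeroslow, R.G.: There cannot be any algorithm for integer programming with quadratic constraints. Operations Research **21**, 221–224 (1973)
14. Köppe, M., Zhou, Y.: Toward computer-assisted discovery and automated proofs of cutting plane theorems. In: Combinatorial Optimization (ISCO 2016), Lecture Notes in Computer Science 9849, Springer, 2016
15. Matiyasevich, Y.: Enumerable sets are Diophantine. Soviet Mathematics Doklady **11**, 354–358 (1970)
16. Nguyen, D., Pak, I.: Short Presburger arithmetic is hard. In: Proceedings of the 58th IEEE Symposium on Foundations of Computer Science, 2017
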